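# Random Playouts for Budgeted Games with Arbitrary Payoff Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Warmuth showed that one random walk per round gives minimax play against a budgeted adversary, provided the payoff matrix has a nonnegative inverse. We give a playout strategy for every payoff matrix and every monotone budget, which on their matrices coincides with theirs. For any budget and a generic matrix, its cost is within $\tilde O(T^{1/3})$ of the minimax value, where $T$ is the length of the longest game. It is therefore optimal in the $\sqrt T$ term that regret bounds leave undetermined. For budgets given by linear inequalities, one linear program per round achieves $\tilde O(T^{3/8})$. Without genericity, approximating the value within $T^{1/2-\gamma}$ is PSPACE-hard.

## 1 Introduction

A Player sends packets over two of three links, and an Adversary jams one link. The Player pays 1 if a packet is lost. Indexing rows by the unused link, the payoff matrix is

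$$M=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$

In a single round both sides randomize uniformly, and the value is $2/3$.

Suppose now that the game repeats until the Adversary exhausts a budget. Abernethy and Warmuth [1] solved this problem when $M^{-1}$ is nonnegative. There the Adversary repeats his one-round strategy, and the value is the one-round value times the expected length of the resulting random walk.

Our matrix lies outside their class, and their formula can fail badly on it. Let the game end when link 3 is first jammed, or else after $T$ rounds. The formula gives less than 2, yet the Adversary collects $T/2$ by tossing a coin between links 1 and 2. The restriction excludes most loss matrices: a nonnegative matrix has a nonnegative inverse only if it is diagonal up to a permutation.

For a general matrix there are two standard methods. Backward induction is exact, but with $n$ actions it may visit on the order of $T^n$ states. A no-regret algorithm such as Hedge [7] is fast, but its guarantee exceeds the value by order $\sqrt T$.

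We remove the hypothesis on the matrix by changing the playout. Each action of the Adversary gets its own Poisson clock. The Player samples the clocks, finds how an Adversary who knew them would run them, and plays the dual solution of that problem. Let $U$ be the expected optimum of this problem and $V$ the value of the game. We prove the following.

- For every matrix and budget the strategy costs at most $U$. On a class containing the inverse-nonnegative matrices, $U=V$.
- For every matrix and budget, if small random constants are added to the columns, then $U-V=\tilde O(T^{1/3})$ in expectation. The exponent is sharp for $U$.
- For linear budgets and nonnegative one-round value, a variant solves one linear program per round and is within $\tilde O(T^{3/8})$ of $V$ in the same sense.
- No quantity as easy to estimate as $U$ can be this accurate on all matrices, unless $\mathsf{PSPACE}=\mathsf{BPP}^{\mathsf{NP}}$.

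### 1.1 Playouts and Hindsight

The theorem of [1] grew out of the minimax solution of the experts game by Abernethy, Warmuth and Yellin [2]. Rakhlin, Shamir and Sridharan [10] later derived playout algorithms for many problems from *relaxations*, which are potentials that bound the value from above. Our $U$ is a relaxation in their sense. Most of our work goes into the matching lower bound, which must be accurate to $o(\sqrt T)$.

The closest work we know on other matrices concerns one kind of budget, in which each action must be used a prescribed number of times. Spiro, Surya and Zeng [13] determined the value of such games on digraphs to within $O(\sqrt T)$ for equal counts and $O(T^{2/3})$ in general. Janson [8] found the $\sqrt T$ term for Rock, Paper, Scissors. We know of no earlier result that identifies this term for general matrices and budgets.

Several of our tools are borrowed. Embedding a discrete walk in independent clocks is classical [3]. Bounding a controller by one who knows the future is called information relaxation [4]. Our Adversary takes only steps that agree with the hindsight optimum, an idea close to the compensated coupling of Vera and Banerjee [14]. The exponent $1/3$ comes from the balance between a parabola and Brownian noise, as in cube-root asymptotics [9].

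## 2 Setting

### 2.1 Games and Budgets

The payoff matrix $M$ is $m\times n$, scaled to have entries in $[-1,1]$. In each round the Player picks $w\in\Delta_m$, the Adversary picks $i\in[n]$, and the Player pays $w^\top Me_i$. The *state* $s\in\mathbb N_0^n$ counts the Adversary's past actions. We write $|\cdot|$ for the $\ell_1$ norm and $C$ for absolute constants, which may change from line to line.

A *budget* is a finite set $B\subset\mathbb N_0^n$ of *live* states that contains $0$ and is closed downward. Its indicator is the stopping criterion $\delta$ of [1]. The unbounded budgets allowed there are limits of finite ones. The game ends when the state leaves $B$, and the last round is charged. Thus it lasts at most $T:=1+\max_{s\in B}|s|$ rounds. The value is $V:=V(0)$, where $V(s)=0$ off $B$ and

$$V(s)=\min_{w\in\Delta_m}\max_{i}\ \big[w^\top Me_i+V(s+e_i)\big]\qquad(s\in B).\tag{1}$$

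The *cost* of a randomized strategy is its largest expected total payment over all action sequences. It is at least $V$.

### 2.2 Arbitrary Matrices

For $y\in\mathbb R^n$ let

$$H(y):=\min_j\,(My)_j .$$

A minimizing row is a *best response* to $y$. The function $H$ is positively homogeneous, superadditive and 1-Lipschitz. The one-round value is $\max_{q\in\Delta_n}H(q)$.

**Definition 2.1.** Let $S_j\subseteq\Delta_n$ be the polytope on which row $j$ is a best response. The *margin* $\mu\in(0,1]$ of $M$ is the smallest positive number among the coordinates $u_i$ and the gaps $(Mu)_l-H(u)$, where $u$ ranges over the vertices of all the $S_j$.

To say what generic means, put $M_c:=M+\mathbf 1c^\top$. This adds $c\cdot y$ to $H(y)$ and does not change $\mu$. We draw $c$ uniformly from an axis-parallel cube $Q$ of side $\sigma$, scaling so that all these matrices have entries in $[-1,1]$. The budget is fixed before $c$ is drawn, and both players know $c$.

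## 3 The playout strategy and its accuracy

Section 3.1 proves the main theorem. Section 3.2 gives the linear programming variant, and Section 3.3 shows what cannot be improved.

### 3.1 General Budgets

Let $E_{i,k}$ be independent exponential variables of mean 1. Clock $i$ rings at the times $A_i(k):=E_{i,1}+\dots+E_{i,k}$ for $k\ge1$, and $A_i(0):=0$. Write $A(x):=(A_i(x_i))_i$ and

$$\mathrm{cell}(x):=\prod_i\,[A_i(x_i),A_i(x_i+1)].$$

An *exit* from $s\in B$ is a pair $(x,i)$ with $x\in\mathbb N_0^n$, $s+x\in B$ and $s+x+e_i\notin B$. Its *face* is the part of $\mathrm{cell}(x)$ where $\tau_i=A_i(x_i+1)$. The *frontier* is the union of these faces. Define

$$Z(s):=\max\{H(\tau):\tau\text{ on the frontier}\},\qquad U(s):=\mathbb E Z(s).$$

We set $U(s):=0$ off $B$, and abbreviate $Z:=Z(0)$ and $U:=U(0)$.

Each face $F$ is a box, so the minimax theorem gives

$$\max_{\tau\in F}H(\tau)=\min_{w\in\Delta_m}\max_{\tau\in F}w^\top M\tau.\tag{2}$$

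The *playout move* at $s$ is a minimizer $w$ of (2) for a face that attains $Z(s)$. Ties are broken in any measurable way.

**Lemma 3.1.** *For all $s\in B$ and $i\in[n]$, the playout move satisfies $\mathbb E\,w^\top Me_i\le U(s)-U(s+e_i)$.*

*Proof.* Fix all the exponentials except $t=E_{i,1}$. Let $f_F(t)$ be the value of (2), and let $f=\max_F f_F$. These finitely many functions are Lipschitz on $[0,\infty)$, so all are differentiable at almost every $t$.

Fix such a $t$, let $F$ and $w$ be the playout's choices, and put $g=w^\top Me_i$. With this $w$ held fixed, $\max_{\tau\in F}w^\top M\tau$ is an affine function of $E_{i,1}$. Its slope is $g$ if both ends of the $i$th side of $F$ move with $E_{i,1}$, and $\max(g,0)$ if the lower end is $0$. This affine function and $f$ both lie above $f_F$ and touch it at $t$. Hence $f'(t)=f_F'(t)\ge g$. Integrating by parts,

$$\mathbb E_t\,g\le\int_0^\infty f'(t)e^{-t}dt=\mathbb E_t f(t)-f(0).$$

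It remains to show $\mathbb Ef(0)\ge U(s+e_i)$. At $t=0$, deleting the first ring of clock $i$ leaves a fresh set of clocks. If $s+e_i\in B$, each exit $(x,l)$ from $s+e_i$ under these clocks has the same face as the exit $(x+e_i,l)$ from $s$, which gives the claim. Otherwise $(0,i)$ is an exit whose face contains the origin, so $f(0)\ge0$. □

We turn to the Adversary. He will use two kinds of play.

**Lemma 3.2.** *Let $s\in B$.*

*(a) Let $N(t)$ be a vector of independent Poisson processes with rates $p\in\mathbb R^n_+$, and let $\theta$ be the time at which $s+N(t)$ leaves $B$. Then for all $t\geq 0$,*
$$V(s)\ge H(p)\,\mathbb E\min(\theta,t)+\mathbb EV(s+N(t)).$$

*(b) If $(y,i)$ is an exit from $s$, then $V(s)\ge H(y)-2\sqrt{n|y|}-1$.*

*Proof.* At any live $s'$, the minimizer in (1) gives $\sum_ip_i(V(s')-V(s'+e_i))\ge w^\top Mp\ge H(p)$. Dynkin's formula yields (a).

For (b), play the multiset $y$ in random order and then play $i$. When $k$ items remain, the next action has conditional law $q_k$, the empirical distribution of those items. The round therefore costs at least $H(q_k)$. The remaining items are a sample without replacement, so $\mathbb E\big|q_k-y/|y|\big|\le\sqrt{n/k}$. Now sum over $k$. □

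The next lemma finds one step that loses nothing toward any of a set of nearby targets.

**Lemma 3.3.** *Let $y\in\mathbb R_+^n$ with $r=|y|>0$. There is $p\ge0$ with $|p|\ge r/(2n)$ such that every $v\ge0$ with $|v-y|<\mu r/(4n)$ satisfies*
$$v\ge p\qquad\text{and}\qquad H(v)=H(p)+H(v-p).$$

*Proof.* Let $j$ be a best response to $y$. By Carathéodory's theorem, $y=\lambda u+y'$, where $u$ is a vertex of $S_j$, $\lambda\ge r/n$, and $y'$ lies in the cone over $S_j$. Put $p=\lambda u/2$. Each positive $u_i$ is at least $\mu$, so $v\ge p$.

Write $v-p=y'+p+(v-y)$. If row $l$ is not a best response to $u$, then

$$(M(v-p))_l-(M(v-p))_j\ge\lambda\mu/2-2|v-y|>0.$$

So a best response $l$ to $v-p$ is also one to $p$, and $H(v)\le(Mv)_l=H(p)+H(v-p)$. Superadditivity gives equality. □

The *growth constant* of a compact set $X$ is the least $K$ such that, for a maximizer $\tau^*$ of $H$ on $X$,

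$$|\tau-\tau^*|^2\le K\,\big(H(\tau^*)-H(\tau)\big)\qquad\text{for all }\tau\in X.$$

We put $K=\infty$ if no finite constant works. The following lemma is a quantitative form of the fact that convex functions are twice differentiable almost everywhere.

**Lemma 3.4.** *If $X\subseteq[0,L]^n$, its growth constant for the matrix $M_c$ satisfies $\mathbb E_c\sqrt K\le Cn\sqrt{L/\sigma}$.*

*Proof.* Fix all coordinates of $c$ except $t=c_i$, and let $\varphi(t)$ be the maximum over $X$. This function is convex, and its right derivative $\varphi'$ takes values in $[0,L]$. Let

$$K_i(t):=\sup_{h\ne0}\frac{\varphi'(t+h)-\varphi'(t)}{h}.$$

This is at most twice the Hardy–Littlewood maximal function of the measure $d\varphi'$, which has mass at most $L$. The weak-type inequality gives $\Pr(K_i>\lambda)\le CL/(\sigma\lambda)$, and so $\mathbb E\sqrt{K_i}\le C\sqrt{L/\sigma}$.

If $\tau\in X$ falls short of the maximum by $D$, then for all $h$,

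$$\varphi(t)-D+h\tau_i\le\varphi(t+h)\le\varphi(t)+h\varphi'(t)+K_ih^2/2.$$

For finite $K_i$ this implies $(\tau_i-\varphi'(t))^2\le2K_iD$, and in particular $\tau^*_i=\varphi'(t)$. Hence $\sqrt K\le\sum_i\sqrt{2K_i}$. □

Let $\beta=C\log(2nT)\geq 1$. Call the clocks *regular* if

$$|A_i(l)-A_i(k)-(l-k)|\le\sqrt{\beta(l-k)}+\beta\qquad\text{for all $i$ and }0\le k<l\le T.$$

By Bernstein's inequality, a large enough $C$ makes the clocks irregular with probability at most $(2nT)^{-2}$. Put

$$b:=25n\beta,\qquad\eta(r):=\sqrt{b\max(r,b)}.$$

Under regular clocks every side of a live cell has length at most $3\beta$. Summing over coordinates gives, for $s,x\in B$,

$$|\tau-a-(x-s)|\le\eta(|x-s|)\qquad\text{for all }a\in\mathrm{cell}(s),\ \tau\in\mathrm{cell}(x).\tag{3}$$

**Lemma 3.5.** *Let $K$ be the growth constant of the frontier from $0$, and let $\ell=nb/\mu$. Then*
$$U-V\le C\,\mathbb E\min\big\{\eta(T),\ \ell+(K\ell^2)^{1/3}\big\}.$$

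*Proof.* For each realization $\omega$ of the clocks, measurably fix a point $\tau(\omega)$ attaining $Z$ and an exit $(x(\omega),i(\omega))$ whose face contains it.

*The Adversary.* He keeps a position $a\in\mathbb R^n_+$, initially $0$. The state $s$ counts the rings of each clock $i$ strictly before $a_i$, so $a\in\mathrm{cell}(s)$. He moves in stages and records only the state after each stage. Let $\Omega$ be the set of regular realizations that would have produced his current record. A step $p\ge0$ is *safe* if $|p|\ge1$ and, for all $\omega\in\Omega$,

$$a+p\le\tau(\omega),\qquad H(\tau(\omega)-a)=H(p)+H(\tau(\omega)-a-p).$$

If $\Omega$ is nonempty and a safe step exists, he moves to $a+p$. Otherwise he halts. There are countably many records, and we fix one choice of $p$ for each.

Let $G$ be the sum of $H(p)$ over the steps taken. By induction, every $\omega\in\Omega$ satisfies

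$$a\le\tau(\omega),\qquad s\le x(\omega),\qquad Z(\omega)=G+H(\tau(\omega)-a).\tag{4}$$

So the state stays live whenever the true clocks are regular. By (3), the position always satisfies $|a|\le T+\eta(T)\le C(2nT)^2$. In particular the number of stages is bounded.

*His gain.* Given the record, a stage adds independent Poisson counts with means $p_i$. Lemma 3.2(a) with $t=1$ gives

$$V(s)\ge H(p)+\mathbb EV(s^+)-|p|\Pr(s^+\notin B),$$

where $s^+$ is the next state. The state leaves $B$ at most once, and only under irregular clocks. Summing over stages gives $V\ge\mathbb E[G+V(s)]-C$. From here on, $a,s,G,\Omega$ denote the values at halting.

For regular $\omega$, put $y=x(\omega)-s$ and $r=|y|$. By (4), (3) and Lemma 3.2(b),

$$Z-G-V(s)\le\eta(r)+2\sqrt{nr}+1\le2\eta(r).$$

Irregular clocks contribute $O(1)$ in expectation, since $\mathbb EZ^2\le(2nT)^2$, $|G|\le|a|$ and $|V(s)|\le T$. Therefore

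$$U-V\le2\,\mathbb E[\eta(r);\ \omega\text{ regular}]+C.\tag{5}$$

*He halts near the optimum.* Always $r\le T$. Let $\varepsilon=\mu/(10n)$. We claim that also

$$r<\rho:=36b/\varepsilon^2+(256K^2b/\varepsilon^4)^{1/3},\qquad\text{where }K=K(\omega).$$

Since $\eta(\rho)\le C(\ell+(K\ell^2)^{1/3})$, the claim and (5) prove the lemma.

Suppose $r\ge\rho$, and take any $\omega'\in\Omega$. Write

$$\tau=\tau(\omega),\quad\tau'=\tau(\omega'),\quad y'=x(\omega')-s,\quad d=|y'-y|,\quad\eta=\eta(r+d).$$

We exchange the two exits. Let $\tilde\tau$ lie on the face, under the clocks $\omega$, of the exit chosen for $\omega'$. Let $\tilde\tau'$ lie on the face, under $\omega'$, of the exit chosen for $\omega$. By (3), $\tau$ and $\tilde\tau'$ are within $\eta$ of $a+y$, while $\tau'$ and $\tilde\tau$ are within $\eta$ of $a+y'$. Since $\tau'$ is optimal under $\omega'$,

$$H(\tilde\tau)\ge H(\tau')-2\eta\ge H(\tilde\tau')-2\eta\ge H(\tau)-4\eta.$$

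Hence $|\tilde\tau-\tau|\le2\sqrt{K\eta}$. Note that only the growth constant of the true clocks is used. It follows that

$$|\tau'-a-y|\le d+\eta\le3\eta+2\sqrt{K\eta}\le\varepsilon(r+d),$$

where the last step uses $r+d\ge\rho$. This forces $d\le r$, and then $|\tau'-a-y|\le2\varepsilon r<\mu r/(4n)$.

The bound holds for every $\omega'\in\Omega$, and $r\ge2n$. So Lemma 3.3 supplies a safe step, contradicting the halt. □

We can now state the main result.

**Theorem 3.1.** *Let $M$ be any $m\times n$ matrix with entries in $[-1,1]$, and let $B$ be any budget.*

*(i) The playout strategy costs at most $U$, and $0\le U-V\le C\eta(T)$.*

*(ii) Suppose $\{\tau\ge0:M\tau\ge\mathbf 1\}$ has a coordinatewise least element $z$. Then $U=V=\Lambda/|z|$, where $\Lambda$ is the expected length of the game when actions are drawn independently from $z/|z|$. This applies to every inverse-nonnegative $M$, and for such $M$ the playout move is that of [1].*

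*(iii) For $c$ uniform in a cube of side $\sigma$, as in Section 2.2, the game with matrix $M_c$ satisfies*
$$\mathbb E_c\,[U-V]\le C\,\frac{n^2}{\mu}\Big(\frac T\sigma\Big)^{1/3}\log(2nT).$$

*Proof.* (i) Sum Lemma 3.1 along the action sequence, and apply Lemma 3.5.

(ii) Minimality gives $H(z)=1$. Run the clocks along the ray $tz$, and let $\theta$ be the time at which the counts leave $B$. Almost surely a single clock $I$ rings then, so $\theta z$ is on the frontier and $Z\ge\theta$.

Suppose $\tau\in\mathrm{cell}(x)$ has $H(\tau)>\theta$. Then $\tau\ge H(\tau)z$, so $x$ dominates the counts at time $\theta$ and is not live. Thus $Z=\theta$ and $U=\mathbb E\theta=\Lambda/|z|$. Lemma 3.2(a) with $p=z$ and $t\to\infty$ gives $V\ge U$.

If $M^{-1}\ge0$, the least element is $z=M^{-1}\mathbf 1>0$. The derivative of $\theta$ in $E_{l,1}$ is $1/z_I$ for $l=I$ and $0$ otherwise. The proof of Lemma 3.1 therefore gives $w^\top M\le e_I^\top/z_I$ almost surely. Since $w^\top Mz=1$, equality holds. So $w^\top=e_I^\top M^{-1}/z_I$, which is the move of [1].

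(iii) If $T<b$, use (i). Otherwise note that the frontier does not depend on $c$. It lies in $[0,L]^n$ with $L=\max_iA_i(T)$, and $\mathbb EL\le CT$. Lemma 3.4 and Jensen's inequality give $\mathbb E K^{1/3}\le C(n^2T/\sigma)^{1/3}$, the expectation being over $c$ and the clocks. Substitute this into Lemma 3.5. □

Part (iii) has an almost-everywhere form. Fix budgets with lengths $T_k\ge2^k$. The sum over $k$ of $(U_k-V_k)/(T_k^{1/3}\log^3T_k)$ has finite mean on every cube. By Fubini's theorem, $U_k-V_k=o(T_k^{1/3}\log^3T_k)$ for Lebesgue-almost every matrix.

Among games of positive one-round value, the class in (ii) is the largest on which one fixed walk is optimal for all budgets. Indeed, suppose the walk with step law $q$ always is, and let $\tau\geq 0$ satisfy $M\tau\ge\mathbf 1$. For the budget $\{s\le k\tau\}$, Lemma 3.2(b) gives $V\ge k-O(\sqrt k)$. So $H(q)>0$, and the walk earns at most $H(q)(k\tau_i+1)/q_i$ whenever $q_i>0$. Letting $k\to\infty$ gives $\tau\ge q/H(q)$.

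---

**Algorithm 1** ClockPlayout

Input: a live state $s$
1. Sample the first $T$ rings of each clock.
2. Find an exit from $s$ whose face $F$ maximizes $H$.
3. Return a minimizer $w$ of (2) for $F$.

---

Step 3 is a linear program. Step 2 is a single offline optimization over the budget. In case (ii) it is solved by walking along a ray, but for general budgets we do not claim that it is fast.

### 3.2 Linear Budgets

Suppose that $H(q)\ge0$ for some $q\in\Delta_n$. Moving in direction $q$ never decreases $H$, and from any live cell it leads to the frontier. Therefore

$$Z\ge H(\tau)\qquad\text{for every $\tau$ in a live cell}.\tag{6}$$

Let $B$ consist of the integer points of a bounded polytope $P=\{x\ge0:Rx\le h\}$, where $R\ge0$. We make step 2 convex by freezing the noise at one point of $P$.

**Theorem 3.2.** *For such a budget, there is a strategy that in each round samples at most $n$ Gamma variables and solves one linear program, whose dimensions are polynomial in those of $M$ and $R$. If every $M_c$ with $c\in Q$ has nonnegative one-round value, then*
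$$\mathbb E_c[\mathrm{cost}-V]\le C\,\frac{n^2}{\mu}\Big(\frac T\sigma\Big)^{3/8}\log(2mnT).$$

*Proof.* Fix $c$ and write $M$ for $M_c$. Let $\bar x$ maximize $H$ on $P$, let $k=\lfloor\bar x\rfloor$, and let $K$ be the growth constant of $P$. Define

$$\Psi(y):=\max_{x\in P}H(x+y)=\min_{w\in\Delta_m}\max_{x\in P}w^\top M(x+y).$$

This function is concave, and a minimizing $w$ gives the supergradient $M^\top w$. Dualizing the inner maximum turns the search for $w$ into a linear program.

*The base strategy.* Let $Y_i(s)=A_i(k_i-s_i)-k_i$ if $s_i\le k_i$, and $Y_i(s)=-s_i$ otherwise. Put $\Phi(s)=\mathbb E\Psi(Y(s))$. The base strategy plays a minimizing $w$ for a fresh sample of $Y(s)$. It satisfies

$$\mathbb E\,w^\top Me_i\le\Phi(s)-\Phi(s+e_i).$$

For $s_i<k_i$ this follows by integrating by parts in one exponential, as in Lemma 3.1. For $s_i\ge k_i$ it is the supergradient inequality.

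Let $s$ be the last live state of the action sequence. Then $\Phi(s)\ge\mathbb EH(s+Y(s))\ge-\sqrt{n|\bar x-s|}$. So the total payment $\mathcal L_0$ of the base strategy obeys

$$\mathbb E\mathcal L_0\le\Phi(0)+\sqrt{n|\bar x-s|}+1.\tag{7}$$

We next compare $\Phi(0)$ with $U$. Under regular clocks, $Y(0)=A(k)-k$ has norm at most $\eta(T)$. A point $\hat x$ attaining $\Psi(Y(0))$ therefore has $H(\hat x)\ge H(\bar x)-2\eta(T)$, and so $|\hat x-\bar x|\le\sqrt{2K\eta(T)}$. By (3), $A(\lfloor\hat x\rfloor)$ is within $n+\eta(|\hat x-\bar x|+n)$ of $\hat x+Y(0)$. Irregular clocks again contribute $O(1)$, so (6) gives

$$\Phi(0)\le U+C\eta\big(\sqrt{K\eta(T)}\big).\tag{8}$$

*A safeguard.* To handle sequences that end far from $\bar x$, we use the Prod device of Sani, Neu and Lazaric [11], which builds on [6]. Let $\gamma=1/(4\sqrt T)$. Give the base move the fixed weight 1, give each row the initial weight $W_j=\gamma/m$, and play the weighted average. After a round with action $i$ in which the base move pays $g_0$, multiply $W_j$ by $1+\gamma(g_0-M_{ji})$.

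If the average pays $g$, the total weight is multiplied by $1+\gamma(g_0-g)$. Its final logarithm is thus at most $\gamma(1+\mathcal L_0-\mathcal L)$, where $\mathcal L$ is our total payment. The total weight is at least 1 and at least each $W_j$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get

$$\mathcal L\le\mathcal L_0+1,\qquad\mathcal L\le H(s)+C\sqrt T\log(2mT).\tag{9}$$

*Conclusion.* By (6), $U\ge\mathbb EH(A(k))\ge H(\bar x)-n-\sqrt{nT}$. Put $D=Cn\sqrt T\log(2mnT)$ with $C$ large. If $H(s)\le H(\bar x)-D$, the second bound in (9) gives $\mathcal L\le U$. Otherwise $|\bar x-s|\le\sqrt{KD}$, and (7)–(9) give

$$\mathbb E\mathcal L\le U+C\big(b+\sqrt b\,(KD)^{1/4}\big).$$

Since $P\subseteq[0,T]^n$, Lemma 3.4 gives $\mathbb E_cK^{1/4}\le C\sqrt n\,(T/\sigma)^{1/4}$. Adding Theorem 3.1(iii) finishes the proof. □

### 3.3 Limits

**Proposition 3.1.** *The exponent $1/3$ in Theorem 3.1(iii) cannot be lowered.*

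*Proof.* Let the matrix be a single row $g\in[\frac12,1]^2$, and let $B=\{x\in\mathbb N_0^2:\|x\|_2\le k\}$. Then $T=\Theta(k)$ and $V\le k\|g\|_2+1$.

Take the point $kg/\|g\|_2$ and a second point of the circle at distance $d=\varepsilon k^{2/3}$ from it. Round them down to $x$ and $x'$. Both $g\cdot A(x)$ and $g\cdot A(x')$ have mean at least $k\|g\|_2-d^2/k-2$. Their difference is a sum of at least $d-2$ independent exponentials, with coefficients of absolute value in $[\frac12,1]$. By the central limit theorem its mean absolute value is $\Omega(\sqrt d)$.

By (6), $Z$ is at least the larger of the two. Hence $U-V\ge\Omega(\sqrt d)-d^2/k-3$. For a small constant $\varepsilon$ this is $\Omega(k^{1/3})$, uniformly in $g$. □

**Theorem 3.3.** *Fix $0<\gamma<1/2$. Given $M$, a circuit for $B$, and a unary bound on $T$, it is PSPACE-hard to approximate $V$ within $T^{1/2-\gamma}$. This holds even if $n\le T^\gamma$ and $\mu\ge1/(2n)$.*

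*Proof.* We use Shamir's theorem [12] in the following form. A prover sends bits $a_1,\dots,a_L$, each $a_l$ is answered by a public fair bit $r_l$, and a given circuit judges the transcript. It is PSPACE-hard to decide whether the best acceptance probability is 1 or at most $1/10$. By padding, we may assume that $L$ is large and that $r_L$ is ignored.

*The matrix.* Let $p=100L$. There is one *bonus* action, and there are actions $(l,a,\rho,\pm)$ with *block* $l\in[L]$ and *label* $(a,\rho)\in\{0,1\}\times\mathbb Z_p$. So $n=4pL+1$. Each signed action has a row that costs 0 on it, 1 on its twin of opposite sign, and $\frac12$ elsewhere. For $q\in\Delta_n$,

$$H(q)=\tfrac12-\tfrac12\max_{\text{twins}}|q_+-q_-|.$$

Each best-response cone is generated by 0/1 vectors: subtract the bonus and the balanced pairs, then split the rest into level sets. Hence $\mu\ge1/(2n)$.

*The budget.* Let $C_1$ be a large constant and $N$ a large power of $L$. Put

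$$W=2\lfloor\sqrt N/(C_1L^2)\rfloor,\qquad D=\lfloor W/(C_1nL)\rfloor.$$

The *symbol* of an integer $u$ is $\lfloor u/W\rfloor\bmod p$. A state is *well formed* if it has at most $D$ bonus actions, and each block $l$ has $n_l\le N$ actions, all with the same label $(a_l,\rho_l)$. A state is live if it is well formed and either $|s|\le LN$ or both of these tests pass:

- The circuit accepts the bits $a_l$ together with $r_l=\rho_{l+1}\bmod2$.
- For each $l<L$, the sum of the signs in block $l$ is within $N-n_l$ of an integer with symbol $\rho_{l+1}$.

A well formed state with $|s|>LN$ has $n_l>N-D>0$ for every $l$, so its labels are defined. Removing a signed action changes one sum by 1 and raises its tolerance by 1. The live set is therefore closed downward.

*Acceptance probability 1.* The Adversary fills the blocks in order with fair signs. He takes $\rho_{l+1}$ to be the symbol of the sum in block $l$, and takes $a_l$ from the prover. Then he plays the bonus until the game ends. This gives $V\ge(LN+1+D)/2$.

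*Acceptance probability at most $1/10$.* By the minimax theorem applied to (1), $V=\mathbb E\sum_tH(q_t)$ for some Adversary with conditional action laws $q_t$. Give each block a stream of independent fair signs. Generate each action by first drawing it up to sign, and then optimally coupling its sign to the next unread sign of its block's stream.

The probability of a disagreement in round $t$ is $\frac12\sum|q_+-q_-|\le\frac n2(\frac12-H(q_t))$. Let $X$ count the disagreements. Let $\mathcal E$ be the event that $X\le nD$ and a live state with $|s|>LN$ is reached. Then

$$V\le\mathbb E\big[\tfrac12(\text{length})-2X/n\big]\le\tfrac12\big(LN+1+D\Pr(\mathcal E)\big).$$

Let $\Sigma_l$ be the sum of the first $N$ signs of stream $l$. The binomial law is unimodal with atoms at most $N^{-1/2}$. So $\Sigma_l\bmod pW$ is within total variation $O(pW/\sqrt N)$ of uniform on the residues of its parity. These errors sum to at most $0.01$. We split $\mathcal E$ into three cases.

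1. Some $\rho_{l+1}$ is not the symbol of $\Sigma_l$. Then $\Sigma_l$ is within $2nD+2D+1$ of a multiple of $W$. This has probability at most $O(LnD/W)+0.01\le0.02$.
2. All symbols are correct, but some block $l+1$ is opened before block $l$. Then $\rho_{l+1}$ was chosen before stream $l$ was read. This has probability at most $L/p+0.01=0.02$.
3. All symbols are correct and the blocks are opened in order. Then each $a_l$ is determined by the earlier streams and auxiliary coins. A prover can simulate this, sampling stream $l$ conditionally on the parity of its symbol being $r_l$. This has probability at most $0.1+0.01$.

Thus $\Pr(\mathcal E)<\frac12$, and the values in the two cases differ by at least $D/4=\Theta(\sqrt N/L^5)$. Since $T=\Theta(LN)$, taking $N$ to be a large enough fixed power of $L$ proves the theorem. □

For inputs of this form, $U$ can be estimated within 1 in randomized polynomial time with an NP oracle. No quantity with that property can satisfy a bound $\mathrm{poly}(n/\mu)\,T^{1/2-\gamma}$ on every matrix, unless $\mathsf{PSPACE}=\mathsf{BPP}^{\mathsf{NP}}$.

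## 4 Applications

**1. Committees of experts.** The Player picks $d$ of $n$ experts and pays 1 if the expert chosen by the Adversary is among them. Our opening game is the case $d=2$, $n=3$. The best-response cones are generated by 0/1 vectors, so $\mu\ge1/n$.

Give the Player a rebate for each action of the Adversary, by drawing $c$ from $[-d/n,0]^n$. The one-round value stays nonnegative. For every budget, Algorithm 1 is then within $Cn^3(nT/d)^{1/3}\log(2nT)$ of minimax on average over $c$.

It also runs in time $(nT)^{O(d)}$ using only membership tests for $B$. By (6) we may maximize $H$ over all live cells. Lowering every larger coordinate of $\tau$ to the $d$th smallest does not decrease $H$. So all but $d-1$ coordinates may be taken equal, and such points meet only $(nT)^{O(d)}$ live cells.

**2. Rectangular games.** Suppose each row of $M$ has at most one positive entry and the one-round value is positive. Then $\{\tau\ge0:M\tau\ge\mathbf 1\}$ is nonempty and closed under coordinatewise minima, so it has a least element (compare [5]). Algorithm 1 is exactly minimax for every budget, although $M$ need not be square.

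**3. Fixed resources.** When only the amounts of the resources vary, the gap is much smaller.

**Proposition 4.1.** *Fix $R\ge0$ with no zero column. For almost every $M$ with nonnegative one-round value, all budgets $\{s:Rs\le h\}$ with $h\geq 0$ satisfy $U-V=O(\log 2T)$. The constant depends only on $M$ and $R$.*

*Proof.* Consider maximizing $v+c\cdot y$ subject to $v\mathbf 1\le My$, $y\ge0$ and $Ry\le h'$, where $h'\geq 0$. For $c$ outside finitely many hyperplanes, the objective is not in the span of any $n$ constraint normals. A basic dual optimum then puts positive multipliers on $n+1$ independent normals. The shortfall of a feasible point is the corresponding weighted sum of slacks.

There are finitely many bases, and their multipliers do not depend on $h'$. So for almost every matrix there is $\kappa>0$ such that, for all $h'$, the optimum $y^\circ$ and every feasible $y$ satisfy

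$$H(y)\le H(y^\circ)-\kappa|y-y^\circ|.$$

Apply this with $h'=h-Rs$ at the halt in Lemma 3.5. Let $\omega'\in\Omega$ and $y'=x(\omega')-s$. Superadditivity gives $H(a)\ge G$. Using (6) in the cell of $s+\lfloor y^\circ\rfloor$, together with (3) and (4), we get

$$G+H(y^\circ)-n-\eta(|y^\circ|)\le Z(\omega')\le G+H(y')+\eta(|y'|).$$

Hence $\kappa|y'-y^\circ|\le3\eta(|y^\circ|+|y'-y^\circ|)$. It follows that both $|y'-y^\circ|$ and $|\tau(\omega')-a-y^\circ|$ are $O(\eta(|y^\circ|))$. Lemma 3.3 then gives a safe step unless $|y^\circ|=O(b)$. Therefore $r=O(b)$, and (5) finishes the proof. □

## 5 Open problems

The bound in Theorem 3.1(iii) depends on the margin $\mu$, which can be exponentially small in $n$. Does perturbing every entry of $M$ give a bound polynomial in $m$, $n$ and $1/\sigma$ alone? We also do not know whether one linear program per round can achieve the exponent $1/3$ in place of $3/8$.

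Some natural budgets are defined through the matrix itself, such as "the best row pays at most $k$". These are not fixed before the perturbation, so outside the class of Theorem 3.1(ii) only part (i) applies to them. Theorem 3.3 does not cover them either. It is open whether they admit an efficient strategy within $o(\sqrt T)$ of minimax.
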